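# A Short Proof of the Fixed-Parameter Tractability of Clustering Incomplete Data into Subspaces of Small Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the missing entries of a matrix over a fixed finite field be filled in so that every row satisfies given linear equations and the rows lie in $t$ subspaces of dimension at most $d$? Ganian, Kanj, Ordyniak, and Szeider showed that this problem is fixed-parameter tractable in $d+t+k$, where $k$ is the number of rows and columns needed to cover the missing entries. We give a shorter proof, consisting of one branching rule and one dimension argument. The algorithm computes no cover, needs no bound on the number of rows, and enumerates no partitions or bases. It also works for a smaller parameter than $k$, and its running time is exponential in a polynomial of the parameters, where the earlier bound was doubly exponential.

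## Introduction

**Problem Definition and Motivation** The COMPLETION TO SUBSPACE CLUSTERING problem (CSC) of Ganian et al. (2020) combines matrix completion with clustering:

> Fill in the missing entries of a matrix over a fixed finite field so that each row obeys given constraints and the rows split into at most $t$ clusters of rank at most $d$.

The problem is **NP**-hard already over GF(2) with no constraints, $t=1$ and $d=3$ (Peeters 1996). Ganian et al. (2018; 2020) therefore restrict the missing entries through the *covering number* $k$. The main theorem of Ganian et al. (2020, Theorem 6) states that CSC with linear equations as constraints, written CSC[LinEq], is fixed-parameter tractable (**FPT**) in $d+t+k$.

Their proof is the only one we know of, and it has two stages. The first takes a cover of the missing entries, groups the rows by their entries in the covering columns, and counts vectors in subspaces. This shows that a yes-instance over GF($p$) has at most $tp^d(p+1)^k+k$ distinct rows. The second stage enumerates the partitions of these rows, then a basis of each part, then the coefficients of the other rows, and solves a linear system for every outcome.

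Our proof keeps their idea that the problem becomes linear once coefficients are fixed. A related linearization underlies the kernel attack of Goubin and Courtois (2000). We combine it with the standard technique of keeping a candidate solution and branching on a requirement that it violates. Gramm, Niedermeier, and Rossmanith (2003) used this technique for CLOSEST STRING. Koana, Froese, and Niedermeier (2020), following Hermelin and Rozenberg (2015), used it for matrices with few missing entries per row. Bounding a search tree by dimension is familiar from Langerman and Morin (2005), whose covering subspaces grow as points are assigned to them. In our argument it is the set of possible values of an unknown vector that shrinks.

**Contribution** We replace both stages by one rule: *solve the equations collected so far, find a row that the solution fails to account for, and branch on that row's coefficients.* The search is shallow because a nonempty affine space of dimension at most $k$ can shrink at most $k$ times. This proves the theorem in full (Theorem 1), with Gaussian elimination as the only subroutine. Table 1 compares the two proofs.

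| | Ganian et al. (2020) | this paper |
|---|---|---|
| preprocessing | remove duplicate rows, compute a cover | none |
| bound on the number of rows | needed | not needed |
| branching | partitions, bases, coefficients | coefficients |
| dependence on $d$ and $k$ | doubly exponential | exponential in a polynomial |

*Table 1: The two proofs for* CSC[LinEq]. *In the last line, the left entry is the bound obtained from the original enumeration, and the right entry is Theorem 2.*

Two further results follow, and Theorem 1 uses neither. Theorem 2 is a sharper analysis of the same algorithm. Theorem 3 reproves, without tree decompositions, the result of Ganian et al. (2020, Theorem 13) on minimizing the number of distinct rows.

## Preliminaries

**Matrices** Let $\mathbb F$ be a fixed finite field with $p$ elements. Vectors are rows unless stated otherwise. An *incomplete matrix* has entries in $\mathbb F\cup\{\bullet\}$, where $\bullet$ marks a *missing* entry. A *completion* of a matrix or of a row replaces each $\bullet$ by an element of $\mathbb F$.

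An *affine space* is a translate of a linear subspace. The solution set of a solvable linear system is an affine space, and so is its image under a linear map. An affine space properly contained in another has smaller dimension.

**Constraint Satisfaction Problems** Constraints on the rows of an $m\times n$ matrix are given by a CSP instance with one variable per column. The class LinEq consists of the systems of linear equations over $\mathbb F$, not necessarily homogeneous. A class is *strongly tractable* if one can test in polynomial time whether a given partial assignment extends to a solution of a given instance in the class.

## Problem Formulation and Parameters

> **CSC[LinEq]**
>
> *Input:* An incomplete $m\times n$ matrix $\mathbf M$ over $\mathbb F$, a linear system $\Gamma$ in $n$ variables, and $d,t\in\mathbb N$.
>
> *Task:* Output a completion of $\mathbf M$ whose rows all satisfy $\Gamma$, together with a partition of its rows into at most $t$ sets of rank at most $d$, or report that none exists.

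We assume $1\le d,t\le m$, since the value $0$ is trivial and larger values can be lowered to $m$. We write $L_i\subseteq\mathbb F^n$ for the set of completions of row $i$ that satisfy $\Gamma$. It is defined by linear equations, namely $\Gamma$ and one equation for each known entry of the row.

**Problem Parameterizations** A *cover* is a set $R$ of rows and a set $C$ of columns that together contain every missing entry. The *covering number* $k$ is the least value of $|R|+|C|$. A row outside $R$ has at most $|C|$ missing entries, so

$$\text{at most $k$ rows have more than $k$ missing entries.}\tag{$*$}$$

We write $|\mathcal I|$ for the size of the input. A problem is **FPT** in a parameter $\kappa$ if it can be solved in time $f(\kappa)\cdot|\mathcal I|^{O(1)}$ for a computable function $f$.

## The Complexity of Subspace Partitioning

We begin with the main theorem.

**Theorem 1** (Ganian et al. 2020, Theorem 6)**.** CSC[LinEq] *is* **FPT** *in* $d+t+k$.

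*Proof.* We describe the $t$ subspaces as the row spaces of the blocks of an unknown $td\times n$ matrix $X$, divided into $t$ blocks of $d$ rows. A *label* is a vector $a\in\mathbb F^{td}$ that is zero outside one block. There are at most $N=tp^d$ labels, and the vectors $aX$ form exactly the union of the $t$ subspaces.

Say that $X$ *serves* row $i$ if $aX\in L_i$ for some label $a$. The instance has a solution if and only if some $X$ serves every row: the vector $aX$ is the completed row, and the block of $a$ is its cluster. For fixed $a$ and $i$, the condition $aX\in L_i$ is a linear system in the entries of $X$. We run the following procedure, starting from the empty system.

> **Search**$(S)$
>
> 1. Find a solution $X_0$ of the linear system $S$. If there is none, return.
> 2. If $X_0$ serves every row, output $X_0$ and stop the whole search.
> 3. Choose a row $i$ not served by $X_0$. For each label $a$, call **Search** on $S$ extended by the condition $aX\in L_i$.

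A matrix that solves $S$ and serves every row also solves one of the systems in Step 3. Hence the search finds a solution whenever one exists, and it remains to bound its depth.

Consider a path from the root of the search tree on which all systems are solvable. Call a step on it *heavy* if the chosen row has more than $k$ missing entries, and *light* otherwise. A chosen row is served by all later solutions, so it is never chosen again. By $(*)$, there are at most $k$ heavy steps.

Now fix a label $a$ and follow the nonempty affine space

$$P=\{aX : X\text{ solves the current system}\},$$

which never grows along the path. A step that adds $aX\in L_i$ forces $P\subseteq L_i$. This removes the point $aX_0\notin L_i$ from $P$, and so lowers $\dim P$. After the first light step with label $a$ we have $\dim P\le\dim L_i\le k$, so at most $k$ more steps use $a$. Thus each label occurs in at most $k+1$ light steps.

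The path therefore has at most $k+(k+1)N$ steps. Unsolvable systems are leaves, so the tree has depth at most $(k+1)(N+1)$. Each call has at most $N$ children and takes time $N\cdot|\mathcal I|^{O(1)}$, which proves the theorem. □

The algorithm never refers to $k$, and its analysis uses only $(*)$. So the proof holds unchanged with $k$ replaced by the least integer $h\ge0$ such that at most $h$ rows have more than $h$ missing entries.

We have $h\le k$, and the gap can be arbitrarily large. The $n\times n$ matrix with $\bullet$ on the diagonal and $0$ elsewhere has $h=1$ and $k=n$. Without constraints it is a yes-instance for $d=t=1$, and it has $n$ distinct rows. Hence the row bound in the original proof has no analogue for $h$.

Counting dimensions for all labels at once gives a better running time.

**Theorem 2.** *Suppose that all but at most $r$ of the sets $L_i$ are empty or have dimension at most $c$. Then* **Search** *runs in time*

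$$(tp^d)^{\,r+td(c+1)+2}\cdot|\mathcal I|^{O(1)}.$$

*In particular, this holds with $r=c=h$ and with $r=c=k$.*

*Proof.* Consider again a path from the root on which all systems are solvable. Every row $i$ chosen on it has $L_i\neq\emptyset$. This time, call a step *light* if $\dim L_i\le c$. No row is chosen twice, so at most $r$ steps are not light.

Let $a_1,\dots,a_\ell$ be the labels of the light steps, in order, and let $\rho\le td$ be the dimension of their span. Let $Q_s$ be the affine space of matrices that satisfy the conditions added in the first $s$ light steps. The matrix $X_0$ used at the $s$-th light step lies in $Q_{s-1}\setminus Q_s$, so each light step lowers the dimension by at least $1$.

For exactly $\rho$ indices $s$, the label $a_s$ lies outside the span of $a_1,\dots,a_{s-1}$. For such an $s$, choose a column vector $z$ with $a_sz=1$ and $a_jz=0$ for all $j<s$. For any $w\in\mathbb F^n$, adding $zw$ to $X$ preserves membership in $Q_{s-1}$ and adds $w$ to $a_sX$. Hence $X\mapsto a_sX$ maps $Q_{s-1}$ onto $\mathbb F^n$. Under this map, $Q_s$ is the preimage of an affine space of dimension at most $c$. So this step lowers the dimension by at least $n-c$.

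On the other hand, $Q_\ell$ is closed under adding any matrix $Y$ with $a_1Y=\dots=a_\ell Y=0$. These matrices form a subspace of codimension $\rho n$ in $Q_0=\mathbb F^{td\times n}$. Therefore

$$\rho(n-c)+(\ell-\rho)\;\le\;\dim Q_0-\dim Q_\ell\;\le\;\rho n,$$

and so $\ell\le\rho(c+1)\le td(c+1)$. The tree has depth at most $r+td(c+1)+1$, and the time bound follows as before. □

## A Special Case of CSC

**Distinct Row Clustering** In the problem $\mathrm{CSC}_{\mathrm{DR}}[\mathcal C]$, the input is an incomplete matrix over a fixed finite domain $\Omega$, a CSP instance from the class $\mathcal C$, and an integer $t$. The goal is a completion with at most $t$ distinct rows, all of which satisfy the CSP instance.

Ganian et al. (2020) solve this problem by grouping the rows, bounding the treewidth of a compatibility graph, and running a dynamic program over a tree decomposition. We keep their grouping and replace the rest by one recurrence.

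**Theorem 3** (Ganian et al. 2020, Theorem 13)**.** *For every strongly tractable class $\mathcal C$ over $\Omega$, the problem $\mathrm{CSC}_{\mathrm{DR}}[\mathcal C]$ is* **FPT** *in $k$.*

*Proof.* Call a set of rows *mergeable* if its members have a common completion that satisfies the constraints. To test this in polynomial time, check that their known entries do not conflict, and apply strong tractability to the union of these entries. Fixing the remaining entries one at a time then produces the completion. We need the least number of mergeable sets that partition the rows.

Remove duplicate rows. Find a minimum cover $(R,C)$ in time $2^k|\mathcal I|^{O(1)}$ by branching, breadth first, on the row or the column of an uncovered missing entry. Group the rows outside $R$ by their entries outside $C$. Each group has at most $g=(|\Omega|+1)^k$ rows, and no mergeable set meets two groups. Order the rows group by group, with $R$ last.

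Let $f(U)$ be the least number of mergeable sets that partition a set $U$ of rows. Then $f(\emptyset)=0$, and for nonempty $U$,

$$f(U)=1+\min\{f(U\setminus B): B\subseteq U\text{ is mergeable and contains the first row of }U\},$$

where $\min\emptyset=\infty$. Evaluate this recurrence on the set of all rows, storing each value once it is computed.

For a nonempty set $U$ that arises, let $G$ be the group of its first row, or $G=\emptyset$ if $U\subseteq R$. Every candidate $B$ lies in $G\cup R$, so there are at most $2^{g+k}$ candidates. For the same reason, no row of a group after $G$ has been removed yet. Hence $U$ is determined by $G$ and $U\cap(G\cup R)$, and at most $(m+1)2^{g+k}$ sets $U$ arise. The evaluation takes time $4^{g+k}|\mathcal I|^{O(1)}$. We accept if the result is at most $t$, and the minimizing sets $B$ give the completion. □

## Conclusion

The tractability of CSC[LinEq] follows from branching on an unserved row, because each label can be used only a few times along a branch. The proofs of Theorems 1 and 2 do not use that all rows share the same system $\Gamma$, so each row may have its own linear constraints. The linear equations cannot, however, be replaced by an arbitrary strongly tractable class unless **P** = **NP**: Horn constraints make CSC **NP**-hard even for $t=1$ and four rows (Ganian et al. 2020, Theorem 7). We do not know whether the exponent in Theorem 2 is close to optimal.
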